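# Almost everywhere convergence of multivariate smoothing spline regression estimates along sparse parameter grids

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let $X$ have an arbitrary distribution $\mu$ on $[0,1]^d$, and let $\mathbf EY^2<\infty$. We study smoothing spline estimates of $m(x)=\mathbf E[Y\mid X=x]$ in every dimension $d$ and of every order $k>d/2$. The smoothing parameter $\lambda$ is restricted to a fixed grid whose neighbouring points differ by the factor $(2+\ln(1/\lambda))^\gamma$, where $\gamma>0$ may be arbitrarily small.

If the chosen grid points tend to zero and stay above $(\ln n)^4/n$, then with probability one the estimates converge at $\mu$-almost every point. The choice may depend on the data and on the point. The same holds for bounded responses under independent right censoring, if the censoring distribution is continuous and has mass beyond the range of $Y$. The main tool is a maximal inequality for smoothing splines whose constant does not depend on the design.

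*Key words and phrases:* almost everywhere convergence, censored data, maximal inequality, pointwise consistency, smoothing splines, universal consistency.

## 1 Introduction

### 1.1 Pointwise consistency in nonparametric regression

Let $(X,Y),(X_1,Y_1),(X_2,Y_2),\dots$ be i.i.d. in $[0,1]^d\times\mathbb R$ with $\mathbf EY^2<\infty$. Write $\mu$ for the distribution of $X$, $\|\cdot\|$ for the norm of $\mathcal L_2(\mu)$, and $m$ for the regression function.

Convergence of $\|m_n-m\|$ to zero says that an estimate $m_n$ becomes accurate on average. It leaves open the possibility that every covariate value is mispredicted again and again as the sample grows. The following property excludes this.

**Definition 1.1 (Pointwise consistency)** *Estimates $m_n$ are **strongly pointwise consistent** if, with probability one, $m_n(x)\to m(x)$ for $\mu$-almost all $x$.*

We ask for this property without any condition on $\mu$ or $m$.

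### 1.2 Right censored data

If a lifetime $Y$ is censored by a variable $C$, one observes i.i.d. copies of $(X,Z,\delta)$, where $Z=\min\{Y,C\}$ and $\delta=1_{\{Y<C\}}$. The target is still $m$. We write $G(t)=\mathbf P[C>t]$.

### 1.3 Earlier results

For local averaging, pointwise consistency under arbitrary design is classical. See Devroye (1981), Greblicki, Krzyżak and Pawlak (1984), and Walk (2001).

For multivariate smoothing splines, the design-free theory concerns the $\mathcal L_2$ error. Kohler and Krzyżak (2001) proved strong universal consistency of truncated splines. Dippon and Winter (2006), whose paper is our starting point, obtained consistency and nearly optimal rates under censoring. They note that the pointwise rates of Fan and Gijbels (1994) need a design density, whereas their own results do not.

Pointwise results for splines usually compare the estimate with a kernel smoother or linearize it; see Silverman (1984), Nychka (1995), Eggermont and LaRiccia (2006), and Shang and Cheng (2013). These papers assume a regular design. So does the sup-norm stability result of Hou and Li (2026) for kernel ridge regression. Passenbrunner and Shadrin (2014) proved almost everywhere convergence of univariate spline projections with arbitrary knots, for Lebesgue measure. We know of no published result on almost everywhere convergence of smoothing splines that allows all $k$, $d$, $\mu$ and $m$.

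### 1.4 Regularity assumptions

Without censoring we assume only $X\in[0,1]^d$ and $\mathbf EY^2<\infty$. Under censoring we add the conditions of Dippon and Winter (2006):

**(C1)** For some $L<\infty$ we have $0\le Y\le L$, $C\ge0$ and $G(L)>0$.

**(C2)** $C$ is independent of $(X,Y)$.

**(C3)** The distribution of $C$ has no atoms.

### 1.5 Discussion of the main results

We prove strong pointwise consistency for all orders and dimensions, with the smoothing parameter taken from a sparse grid. Rounding to the grid changes the parameter by a factor of at most $(2+\ln n)^\gamma$. This is fine enough to keep the rate of Dippon and Winter.

Hilbert space arguments alone do not give this result. The population spline is a summation method for an orthogonal series, and such series can diverge almost everywhere (see Kashin and Saakyan, 1989). There is also no single equivalent bandwidth. If the design lies in a thin strip, the spline may fit intercepts on tiny cells, slopes along the strip on larger cells, and slopes across it on still larger ones.

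We show that an arbitrary design produces only a bounded number of such levels, up to small errors. We then prove a maximal inequality for every almost increasing sequence of projections with boundedly many nested levels.

Three ideas are borrowed.

- Lemma 5.1 adapts the Bellman function with a parameter of Culiuc and Treil (2019). They credit the idea to Nazarov; see also Nazarov, Pisier, Treil and Volberg (2002).
- Ordering cubes by the polynomials on which the data degenerate is modelled on Fefferman (2005) and Fefferman, Israel and Luli (2014).
- Nested cells with thin boundary layers are used in the spirit of Christ (1990).

### 1.6 Outline

Section 2 defines the estimates, and Section 3 states the main results. Section 4 contains two deterministic theorems, which are proved in Section 5. Section 6 derives the main results from them. Two lemmas are deferred to Appendices A and B.

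## 2 Definition of the estimate

### 2.1 Smoothing splines for uncensored data

Fix integers $k,d\ge 1$ with $2k>d$. Let $W_k$ be the $\mathcal L_2$ Sobolev space of order $k$ on $[0,1]^d$, and put
$$|\nabla^bf|^2=\sum_{|\alpha|=b}\frac{b!}{\alpha!}(\partial^\alpha f)^2,\qquad J_k^2(f)=\int_{[0,1]^d}|\nabla^kf|^2dx .$$
The estimate is any minimizer
$$m_{n,\lambda}\in\operatorname*{arg\,min}_{f\in W_k}\Big(\frac1n\sum_{i=1}^n|f(X_i)-Y_i|^2+\lambda J_k^2(f)\Big).\tag{2.1}$$
It is not truncated. Its population version $\mathcal S_\lambda m$ minimizes $\|f-m\|^2+\lambda J_k^2(f)$.

Let $\mathbb H$ be $W_k$ modulo the polynomials of degree less than $k$ that vanish on $\operatorname{supp}\mu$. By the Poincaré and Sobolev inequalities, $\|f\|_\lambda^2=\|f\|^2+\lambda J_k^2(f)$ defines a norm on $\mathbb H$ equivalent to the quotient Sobolev norm, and
$$\sup_{x\in\operatorname{supp}\mu}|f(x)|^2\le c_\mu\lambda^{-1}\|f\|_\lambda^2\qquad(0<\lambda\le1).\tag{2.2}$$
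Thus $f\mapsto\min\{J_k^2(g):g=f\ \mu\text{-a.e.}\}$ is a closed, densely defined form on $\mathcal L_2(\mu)$. If $\mathcal A$ is its operator, then $\mathcal S_\lambda=(I+\lambda\mathcal A)^{-1}$.

Let $\mathcal E_\lambda$ be the spectral projection of $\mathcal A$ for $[0,1/\lambda]$. The spectral theorem gives
$$\|(I-\mathcal E_\lambda)f\|^2\le\lambda J_k^2(f),\qquad \sum_j\|(\mathcal S_{\lambda_j}-\mathcal E_{\lambda_j})m\|^2\le c_\rho\|m\|^2\tag{2.3}$$
whenever $\lambda_j/\lambda_{j+1}\ge\rho>1$.

### 2.2 Smoothing splines for right censored data

Fix $\alpha\in\mathbb R$ and use the transformation of Fan and Gijbels (1994),
$$Y_i^*=(1+\alpha)\int_0^{Z_i}\frac{dt}{G(t)}-\alpha\frac{\delta_iZ_i}{G(Z_i)} .$$
Under (C1)–(C3), $Y_i^*$ is bounded and $\mathbf E[Y_i^*\mid X_i]=m(X_i)$; see Dippon and Winter (2006, (2.7) and (6.6)).

Define $\hat Y_i$ in the same way with the Kaplan–Meier estimate $G_n$ in place of $G$, and with $0/0=0$. Let $\hat m_{n,\lambda}$ be (2.1) computed from the responses $\hat Y_i$.

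### 2.3 The parameter grid

Fix $\gamma>0$. The grid $\Lambda$ consists of the points
$$\lambda^{(0)}=1,\qquad\lambda^{(j+1)}=\lambda^{(j)}\big/\big(2+\ln(1/\lambda^{(j)})\big)^\gamma .$$
Every $\lambda\in[1/n,1]$ lies between two neighbouring grid points whose ratio is at most $(2+\ln n)^\gamma$. Given a sequence $\bar\lambda_n\to0$, put
$$\Lambda_n=\Lambda\cap[(\ln n)^4/n,\ \bar\lambda_n].$$

## 3 Main results

**Theorem 3.1 (Maximal inequality)** *Let $2k>d$ and $\gamma>0$. There is a constant $c=c(k,d,\gamma)$ with the following property. Let $\sigma\ge2$ be an integer, and let $1\ge\lambda_1>\dots>\lambda_q\ge2^{-\sigma}$ satisfy $\lambda_j/\lambda_{j+1}\ge\sigma^\gamma$. Then*
$$\int\max_{j\le q}|\mathcal S_{\lambda_j}m|^2\,d\mu\le c\int m^2\,d\mu$$
*for every probability measure $\mu$ on $[0,1]^d$ and every $m\in\mathcal L_2(\mu)$.*

**Theorem 3.2 (Pointwise consistency)** *Let $2k>d$, and let $(X,Y)$ have any distribution with $X\in[0,1]^d$ and $\mathbf EY^2<\infty$. With probability one, for $\mu$-almost all $x$ and for every sequence $\bar\lambda_n\to0$,*
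$$\max_{\lambda\in\Lambda_n}|m_{n,\lambda}(x)-m(x)|\to0\qquad(n\to\infty).$$

**Theorem 3.3 (Censored data)** *Let $2k>d$ and $X\in[0,1]^d$, and assume (C1)–(C3). Then the conclusion of Theorem 3.2 holds for $\hat m_{n,\lambda}$.*

**Remark 3.1** Because of the maximum, the parameter may be selected from $\Lambda_n$ by any rule, for instance by splitting of the sample. It may also be selected separately at each $x$.

**Remark 3.2** The grid is compatible with the known rate. Assume (C1)–(C3), $m\in W_k$ with $J_k(m)>0$, and $\gamma\le1/2$. Let $\lambda_n$ be the largest grid point not exceeding $v_n=((\ln n)^2/n)^{2k/(2k+d)}$.

This sequence satisfies condition (5.6) of Dippon and Winter (2006). Their inequality (5.7), part 1 of their Lemma 6.1, and Lemma B.1 below give the squared $\mathcal L_2$ error $O_{\mathbf P}(v_n)$ for $\hat m_{n,\lambda_n}$ truncated to $[0,L]$. Their integrability condition (3.1) is not needed. By Theorem 3.3, the same estimate is strongly pointwise consistent whether or not $m$ is smooth.

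**Remark 3.3** We do not decide whether the grid can be dispensed with. Our lower limit $(\ln n)^4/n$ is also more restrictive than the condition $n\lambda_n^{d/(2k)}/\ln n\to\infty$, under which the truncated estimate is $\mathcal L_2$ consistent.

## 4 Projections with a bounded number of levels

In this section and the next, $\mu$ has finite support $\Omega$. Indicator functions also denote multiplication operators, and all projections are orthogonal. For operators $S=(S_1,\dots,S_q)$ on $\mathcal L_2(\mu)$ put
$$\mathcal M(S)=\sup_{\|m\|=1}\big\|\max_j|S_jm|\big\| .$$

**Definition 4.1** *A **tower** of height $D$ is a family of partitions $\mathcal G_j^r$ of $\Omega$, for $0\le r\le D$ and $1\le j\le q$. The partitions $\mathcal G^0_j$ consist of singletons, $\mathcal G_j^r$ refines $\mathcal G_j^{r+1}$, and $\mathcal G_{j+1}^r$ refines $\mathcal G_j^r$.*

*An operator is **$(\mathcal G,N)$-local** if it commutes with $1_B$ for every cell $B\in\mathcal G$ and has rank at most $N$ on each cell.*

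*The sequence $S$ is of **type** $(D,N,p,\eta)$ if $0\le S_j\le I$, if $S_i\le S_j+\eta I$ for $i\le j$, and if for some tower of height $D$*
$$S_j=T_j+\Delta_j,\qquad T_j=\Pi_j^0+\dots+\Pi_j^{D-1}.$$
*Here $\Pi^r_j$ is a $(\mathcal G_j^r,N)$-local projection, and $\Delta_j\ge0$ is $(\mathcal G_j^D,p)$-local.*

Since $S_j\le I$, the summands have mutually orthogonal ranges.

**Theorem 4.1 (Maximal inequality for towers)** *For all integers $D,p\ge0$ and $N\ge1$ there are $\kappa,c<\infty$ such that $\mathcal M(S)\le c$ for every sequence of length $q$ and type $(D,N,p,\eta)$ with $\eta\le(2q)^{-\kappa}$.*

**Theorem 4.2 (Structure of smoothing splines)** *There are constants $D,N,\kappa,c$, depending only on $k$ and $d$, with the following property. Let $\sigma\ge2$ and $M\ge c\sigma^2$ be integers, and let $1\ge\lambda_1>\dots>\lambda_q\ge2^{-\sigma}$ satisfy $\lambda_{j+1}\le M^{-\kappa}\lambda_j$. Write $\mathcal E_j=\mathcal E_{\lambda_j}$ and $\mathcal E_{q+1}=I$.*

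*Then there are a tower of height $D$ and projections $P_j=\Pi_j^1+\dots+\Pi_j^D$, where $\Pi_j^r$ is a $(\mathcal G_j^r,N)$-local projection, such that*
$$\|(I-P_j)\mathcal E_j\|+\|(I-\mathcal E_{j+1})P_j\|\le c\,\sigma^cM^{-1/(8D)}\qquad(1\le j\le q).$$

## 5 Proof of Theorems 4.1 and 4.2

We use some elementary facts. If $0\le S\le I$ and $P,P'$ are projections, then
$$\begin{aligned}P\le S+\zeta I&\ \Rightarrow\ \|(I-S)P\|\le\sqrt\zeta,\\ S\le P+\zeta I&\ \Rightarrow\ \|S(I-P)\|\le\sqrt\zeta,\\ \|(I-P')P\|\le\zeta&\ \Rightarrow\ P\le P'+2\zeta I.\end{aligned}\tag{5.1}$$
Next let $0\le X_i\le I$ and $X_i\le X_{i+1}+\zeta I$ with $\zeta\le1$. Since $t^2\le t+2\zeta$ on $[-\zeta,1]$,
$$\sum_{i=1}^l\|(X_{i+1}-X_i)m\|^2\le(1+2l\zeta)\|m\|^2.\tag{5.2}$$

**Lemma 5.1** *Let $S$ be of type $(D,N,p,\eta)$ with $0<\eta\le q^{-2}$. Let $0\le S_j^\flat\le I$ commute with the cells of $\mathcal G_j^D$. Suppose that*
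$$\|(I-S_i^\flat)T_j\|\le\eta\quad(i\ge j),\qquad\|S_j^\flat(I-S_j)\|\le\eta .$$
*Then $\mathcal M(S)\le c_p(1+\mathcal M(S^\flat))$.*

**Proof of Lemma 5.1.** Fix disjoint sets $F_1,\dots,F_q$. It suffices to bound $\sum_j\|1_{F_j}S_jm\|^2$. Put
$$K=(1+\mathcal M(S^\flat))^2,\qquad A_j=K^{-1}(I-S_j^\flat)1_{F_j}(I-S_j^\flat),\qquad V_j=\sum_{i\ge j}A_i .$$
Then $0\le V_j\le I$ and $\|T_jV_j\|\le q\eta$, and $V_j$ commutes with the cells of $\mathcal G_j^D$.

The operators $\hat S_j=S_j+j\eta I$ are positive definite, increasing and at most $2I$. Set $\hat S_{q+1}=\hat S_q$ and $V_{q+1}=0$. For $t\in[0,1]$ let
$$\Phi_j=\max_f\big\{2\langle m,f\rangle-\langle(\hat S_j^{-1}+tV_j)f,f\rangle\big\}\in[0,2\|m\|^2].$$
The maximum is attained at $u_j^t=(I+t\hat S_jV_j)^{-1}\hat S_jm$. Inserting $u_j^t$ into the definition of $\Phi_{j+1}$ gives $\Phi_{j+1}\ge\Phi_j+t\langle A_ju_j^t,u_j^t\rangle$. Hence
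$$t\sum_j\|1_{F_j}(I-S_j^\flat)u_j^t\|^2\le2K\|m\|^2.\tag{5.3}$$

For $X,V\ge0$ we have
$$(I+tXV)^{-1}=I-tX^{1/2}(I+tX^{1/2}VX^{1/2})^{-1}X^{1/2}V.\tag{5.4}$$
This bounds the inverses that occur here. By the resolvent identity, $v_j^t=(I+t\Delta_jV_j)^{-1}S_jm$ therefore satisfies $\|u_j^t-v_j^t\|\le cq\eta\|m\|$. So (5.3) holds for $v_j^t$ with $cK$ in place of $2K$.

Apply (5.4) on the cell of $\mathcal G_j^D$ containing $x$, where $\Delta_j$ has rank at most $p$. It shows that $\varphi(t)=((I-S_j^\flat)v_j^t)(x)$ is a polynomial of degree at most $p$ divided by $\prod_{s\le p}(1+\rho_st)$, with $0\le\rho_s\le1$. Equivalence of norms on polynomials gives $\varphi(0)^2\le c_p\int_{1/2}^1\varphi(t)^2dt$. Consequently
$$\sum_j\|1_{F_j}(I-S_j^\flat)S_jm\|^2\le c_pK\|m\|^2 .$$
The identity $S_j=(I-S_j^\flat)S_j+S_j^\flat-S_j^\flat(I-S_j)$ finishes the proof. □

**Proof of Theorem 4.1.** We use induction on $D$, and for fixed $D$ induction on $p$. If $D=0$, the $S_j$ are multiplication operators and $\mathcal M(S)\le1$. If $D\ge1$ and $p=0$, then $S$ is of type $(D-1,N,N,\eta)$.

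So let $D,p\ge1$ and $\eta>0$. Call a quantity *small* if it is at most $cq^c\eta^{1/c}$ with $c=c(D,N,p)$. Write $X\approx Y$ if $\|X-Y\|$ is small. By taking $\kappa$ large, we can make every small quantity below less than any prescribed negative power of $2q$. Put $\epsilon=\eta^{1/3}$.

*Step 1: stopping times.* Add $S_0=T_0=0$, with $\mathcal G_0^r=\{\Omega\}$ for $r\ge1$. Add $S_{q+1}=T_{q+1}=I$, with partitions into singletons.

A *stopping time* is a map $\nu:\Omega\to\{0,\dots,q+1\}$ such that $\{\nu=j\}$ is a union of cells of $\mathcal G_j^D$. Put $S_\nu=\sum_j1_{\{\nu=j\}}S_j$, and define $T_\nu$ and $\mathcal G_\nu^r$ likewise. For stopping times $\nu\le\nu'$,
$$S_{\nu'}-S_\nu=\sum_j1_{\{\nu\le j<\nu'\}}(S_{j+1}-S_j)\ge-q\eta I,\tag{5.5}$$
because each indicator commutes with the two operators that follow it.

Let $\nu_0=0$. Given $\nu_b$, put
$$\mathcal H_b=\mathcal G_{\nu_b}^{D-1},\qquad\bar X=\sum_{H\in\mathcal H_b}1_HX1_H .$$
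Let $\nu_{b+1}(x)$ be the least $j\in(\nu_b(x),q]$ for which $\bar\Delta_j$ has at least $p$ eigenvalues above $1-\epsilon$ on the cell of $\mathcal G_j^D$ containing $x$. If there is none, let $\nu_{b+1}(x)=q+1$. This is a stopping time.

On $\{\nu_b<j\}$ we have $\bar T_j=T_j$ and $T_j\bar\Delta_j=0$. We choose each eigenvector $e$ of $\bar\Delta_j$ inside one cell of $\mathcal G^D_j$ and one cell of $\mathcal H_b$. If $\|e\|=1$ and its eigenvalue exceeds $1-\epsilon$, then $\langle\Delta_je,e\rangle>1-\epsilon$. Therefore
$$\|(I-\Delta_j)e\|\le\sqrt\epsilon,\qquad\|(I-S_j)e\|\le\sqrt\epsilon.\tag{5.6}$$

*Step 2: between two stopping times.* Fix $b$, and put $O_j=\{\nu_b<j<\nu_{b+1}\}$ and $Z_j=\{\nu_{b+1}\le j\}$. With $\phi(t)=(1+t/\epsilon^2)^{-1}1_{\{t<\epsilon\}}$, define
$$S_j'=1_{O_j}S_j+1_{Z_j},\qquad S_j^\flat=1_{O_j}\phi(I-\bar S_j)+1_{Z_j}.$$
Refine the tower to singletons on $Z_j$, and count $1_{Z_j}$ at level $0$. Then $S'$ is of type $(D,N,p,\eta)$, with projection part $T_j'=1_{O_j}T_j+1_{Z_j}$.

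The function $\phi$ differs by at most $\epsilon$ from the operator decreasing function $(1+t/\epsilon^2)^{-1}$. Since $\bar S_i\le\bar S_j+\eta I$, it follows that
$$S_i^\flat\le S_j^\flat+(\epsilon+\eta/\epsilon^2)I\qquad(i\le j).$$
On each cell of $\mathcal G_j^D$ in $O_j$, the range of $S_j^\flat-T_j\ge0$ is spanned by at most $p-1$ eigenvectors as in (5.6). Thus $S^\flat$ is of type $(D,N,p-1,2\epsilon)$, and $\mathcal M(S^\flat)\le c$ by induction.

Moreover $S_j^\flat(I-S_j')\approx0$ by (5.6), and $(I-S_i^\flat)T_j'\approx0$ for $i\ge j$ by (5.1). Lemma 5.1 gives
$$\big\|\max_j1_{\{\nu_b<j<\nu_{b+1}\}}|S_jf|\big\|\le c\|f\|\qquad\text{for all }f.\tag{5.7}$$

*Step 3: at the stopping times.* Consider a cell of $\mathcal G_j^D$ on which $\nu_b=j\in[1,q]$. Let $F$ project onto $p$ eigenvectors that caused the stop. There $\operatorname{tr}\Delta_j\le p$, so $\operatorname{tr}((I-F)\Delta_j)\le p\epsilon$. With (5.6) this gives $\Delta_j\approx F$ on the cell.

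Summing over the cells, we obtain projections
$$P_b=T_{\nu_b}+F_b\approx S_{\nu_b},$$
and $P_{b+1}$ commutes with the cells of $\mathcal H_b$. By (5.5) and (5.1), $\|(I-P_{b+1})P_b\|\le\zeta$ for a small $\zeta>0$.

For $H\in\mathcal H_b$, the space $1_H\operatorname{ran}F_b$ has dimension at most $p$ and is orthogonal to $\operatorname{ran}T_{\nu_b}$. Diagonalize the form $\|(I-P_{b+1})g\|^2$ on this space, and keep the eigenvectors with eigenvalue at most $\zeta$. Let $\tilde P_b$ be $T_{\nu_b}$ plus the projection onto all vectors kept.

Then $\|(I-P_{b+1})\tilde P_b\|\le\zeta+\sqrt\zeta$. For $f\in\operatorname{ran}F_b$,
$$\zeta\|(I-\tilde P_b)f\|^2\le\sum_{H\in\mathcal H_b}\|(I-P_{b+1})1_Hf\|^2=\|(I-P_{b+1})f\|^2\le\zeta^2\|f\|^2 .$$
Hence $P_b\le\tilde P_b\le P_{b+1}$ up to small multiples of $I$.

For the tower $(\mathcal G_{\nu_b}^r)_{r<D}$, the sequence $(\tilde P_b)_{1\le b\le q}$ is of type $(D-1,N,N+p,\eta')$ with small $\eta'$. Put $m_b=(S_{\nu_{b+1}}-S_{\nu_b})m$. The induction hypothesis and (5.2) give
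$$\big\|\max_b|S_{\nu_b}m|\big\|^2+\sum_b\|m_b\|^2\le c\|m\|^2.\tag{5.8}$$

*Step 4: conclusion.* Let $\nu=\min\{\max\{j,\nu_b\},\nu_{b+1}\}$. By (5.5) and (5.1), $S_\nu P_b\approx P_b$ and $S_\nu(I-P_{b+1})\approx0$. Hence on $\{\nu_b<j<\nu_{b+1}\}$,
$$S_jm=S_{\nu_b}m+S_jm_b+e_{b,j},$$
where $\|e_{b,j}\|/\|m\|$ is small. Apply (5.7) to each $m_b$, sum the squares over $b$, and use (5.8). □

**Proof of Theorem 4.2.** Let $\mathcal P_b$ be the polynomials of degree at most $b$, and put $\mathcal P=\mathcal P_{k-1}$ and $N=\dim\mathcal P$. Constants $c$ depend only on $k$ and $d$, and $x\lesssim y$ means $x\le c\sigma^cy$. In particular, no power of $M$ is hidden in this notation. Set
$$\Theta=M^{d+2k+2},\quad\tau=\Theta^{-2k-5},\quad\omega=\tau^{2k+1}\Theta^{-1}M^{-2k-2},\quad s^*=\sigma+2+\log_M(1/\tau).$$
Define $\kappa$ by $M^{-\kappa}=\omega M^{-2k}$. Note that $q,s^*\le c\sigma$.

*Step 1: local problems.* For $0\le s\le s^*$, let $\mathcal D_s$ be the partition of $[0,1]^d$ into cubes of side $M^{-s}$. Write $tQ$ for the concentric dilate of $Q$. For $Q$ of side $\ell$ and $\lambda\in\{\lambda_1,\dots,\lambda_q\}$, put
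$$\|f\|_Q^2=\int_{3Q}f^2d\mu,\qquad|f|_Q^2=\lambda\sum_{b=0}^k\ell^{2(b-k)}\int_{3Q}|\nabla^bf|^2dx,$$
$$a_Q(f)=\|f\|_Q^2+\lambda\int_{3Q}|\nabla^kf|^2dx .$$
Let $f_Q$ be the projection of $f$ onto $\mathcal P$ in $\mathcal L_2(3Q,dx)$. For $P\in\mathcal P$ let
$$\Psi_Q(P)=\min_u\big\{\|u\|_Q^2+|u-P|_Q^2\big\}.$$
The minimizer $R_QP$ is linear in $P$. The definitions and Poincaré's inequality give
$$a_Q(R_QP)\le\Psi_Q(P)\le|P|_Q^2,\qquad|f-f_Q|_Q^2+\Psi_Q(f_Q)\le c\,a_Q(f).\tag{5.9}$$

*Step 2: a tree with thin boundaries.* For $s<s^*$, order $\mathcal D_s$. Given numbers $t_Q\in[1,2]$, put
$$Q^\circ=t_QQ\setminus\bigcup_{Q'<Q}t_{Q'}Q' .$$
The *parent* of a cube in $\mathcal D_{s+1}$ is the $Q\in\mathcal D_s$ for which $Q^\circ$ contains its centre. This defines a tree, and $3Q'\subset3Q$ for every descendant $Q'$ of $Q$. Let $\Omega_Q$ be the part of $\Omega$ lying in the leaves below $Q$.

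Let $\psi_Q$ be the mollification of $1_{Q^\circ}$ at scale $\ell/M$. It is supported in $3Q$, and $\lambda J_k^2(\psi_Qg)\le cM^{2k}|g|_Q^2$.

The *layer* of $Q$ is the set of points within sup-distance $2\ell/M$ of $\partial(t_QQ)$. A point of $\Omega$ is within $2\ell/M$ of the centre of its ancestor in $\mathcal D_{s+1}$. So $\psi_Q=1_{\Omega_Q}$ on $\Omega$ outside the layers of $\mathcal D_s$.

We claim that the $t_Q$ can be chosen so that, for every $\lambda_j$, every $Q$ of depth less than $s^*$, and every $Q^+$ with $3Q\subset3Q^+$,
$$\|(\psi_Q-1_{\Omega_Q})u\|^2\lesssim M^{-1}\|u\|_Q^2\qquad(u\in R_{Q^+}\mathcal P).\tag{5.10}$$
For each triple $(Q,Q^+,j)$, take a $\|\cdot\|_Q$-orthonormal basis $(u_i)$ of this space, modulo null functions. Form the measure $\sum_iu_i^21_{3Q}\,d\mu$, whose mass is at most $N$.

Given $Q'\in\mathcal D_s$, add these measures over all triples with $Q\in\mathcal D_s$ and $3Q\cap3Q'\ne\emptyset$. The total mass is at most $c\sigma^2$. For uniform $t_{Q'}$, a given point lies in the layer of $Q'$ with probability at most $8/M$. So some $t_{Q'}$ gives that layer mass at most $c\sigma^2/M$. Only boundedly many layers of $\mathcal D_s$ meet $3Q$, and (5.10) follows by Cauchy–Schwarz.

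*Step 3: the tower.* Let $z_b(Q)$ be the number of eigenvalues not exceeding $\tau$ of $\Psi_Q$ relative to $|\cdot|_Q^2$ on $\mathcal P_b$. Number the elements of $\prod_{b<k}\{0,\dots,\dim\mathcal P_b\}$ by $0,\dots,D-1$ in decreasing lexicographic order. The *label* $\pi(Q)$ is the number assigned to $(z_0(Q),\dots,z_{k-1}(Q))$.

The ratio $\Psi_Q(P)/|P|_Q^2$ increases as $\lambda$ decreases. So labels are nondecreasing in $j$.

Sobolev's inequality gives $\sup_{3Q}g^2\le c\lambda^{-1}\ell^{2k-d}|g|_Q^2$. Since $\Psi_Q(P)\le\|P\|_Q^2$, all cubes of depth at least $s^*-1$ have label $0$. If $\pi(Q)=0$, then $\Psi_Q(1)\le c\tau\lambda\ell^{d-2k}$. This implies $R_Q1\ge1/2$ on $3Q$, and then $\mu(3Q)\le c\tau\lambda\ell^{d-2k}$. Therefore
$$\|g\|_Q^2\le c\tau|g|_Q^2\qquad\text{if }\pi(Q)=0.\tag{5.11}$$

For $x\in\Omega$ and $1\le r\le D$, consider the path from the top of the tree to the leaf of $x$. Let $Q_r(x)$ be its first cube from which on all labels on the path are less than $r$. Let $\mathcal G^r$ consist of the level sets of $Q_r$.

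The cube $Q_r(x)$ determines $Q_{r+1}(x)$. It also determines the cube $Q_r(x)$ belonging to any larger $\lambda$. So these partitions form a tower.

Write $Q_B$ for the value of $Q_r$ on $B\in\mathcal G^r$. The *holes* of $B$ are the maximal descendants of $Q_B$ with label at least $r$. Thus
$$1_B=1_{\Omega_{Q_B}}-\sum_{Q'\text{ hole of }B}1_{\Omega_{Q'}}.\tag{5.12}$$
For fixed $r$, a cube occurs at most once as a $Q_B$ and at most once as a hole.

Call $Q'$ a *record for $Q$* if it is $Q$ or a descendant of $Q$, and no cube on the path from $Q$ to $Q'$ has a larger label than $Q'$. Define the quadratic form
$$\beta_Q(g)=M^{-1}\|g\|_Q^2+\min_{g'}\big\{\|g-g'\|_Q^2+\omega|g'|_Q^2\big\}.$$
Lemma A.1 states that
$$\sum_{Q'}\beta_{Q'}(g)\lesssim M^{-1}\big(\|g\|_Q^2+|g|_Q^2\big),\tag{5.13}$$
where the sum runs over all records for $Q$ and their children.

*Step 4: decomposition.* Fix $\lambda=\lambda_j$ and a unit vector $f\in\operatorname{ran}\mathcal E_j$. By the Sobolev extension theorem, applied modulo $\mathcal P$, it has a representative with $a_{[0,1]^d}(f)\le c$.

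For $r=D,\dots,1$ and $B\in\mathcal G^r$ we define functions on $3Q_B$. Let $g^+=f$ if $r=D$. Otherwise let $g^+=g_{r+1,B^+}$, where $B\subset B^+\in\mathcal G^{r+1}$. Put
$$f_{r,B}=R_{Q_B}(g^+_{Q_B}),\qquad g_{r,B}=g^+-f_{r,B}.$$
By (5.9), each summand in the next display is at most $c\,a_{Q_B}(g^+)$. The cubes $3Q$ overlap at most $c\sigma$ times. Downward induction on $r$ therefore gives
$$\sum_{B\in\mathcal G^r}\big(a_{Q_B}(f_{r,B})+\|g_{r,B}\|_{Q_B}^2+|g_{r,B}|_{Q_B}^2\big)\lesssim1.\tag{5.14}$$
On $\Omega$ we have $f=\sum_{r,B}1_Bf_{r,B}+\sum_{B\in\mathcal G^1}1_Bg_{1,B}$. By (5.11), the last sum has squared norm $\lesssim\tau$.

For $r<D$ and $u\in R_{Q_B}\mathcal P$, let $\beta_B(u)$ be the sum of $\beta_{Q'}(u)$ over $Q'=Q_B$ and the holes of $B$. For $r=D$ let $\beta_B(u)=\omega\,a_{Q_B}(u)$.

Let $r<D$. The cube $Q_B$ and the holes of $B$ are records for $Q_B$. All labels on the path from $Q_{B^+}$ to $Q_B$ are at most $r$, so the holes are also records for $Q_{B^+}$. Finally, either $Q_B=Q_{B^+}$, or the parent of $Q_B$ has label $r$ and is a record for $Q_{B^+}$.

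We can therefore apply (5.13) to both terms of $f_{r,B}=g^+-g_{r,B}$. With (5.14) we get, for every $r\le D$,
$$\sum_{B\in\mathcal G^r}\beta_B(f_{r,B})\lesssim M^{-1}.\tag{5.15}$$

*Step 5: local spaces.* Diagonalize the nonnegative forms $\beta_B(u)$ and $\|1_Bu\|^2$ simultaneously on $R_{Q_B}\mathcal P$. Let $U_B$ be spanned by the basis vectors with $\beta_B(u)\le M^{-1/2}\|1_Bu\|^2$. Let $\Upsilon_r$ be the projection onto $\bigoplus_{B\in\mathcal G^r}1_BU_B$. It is $(\mathcal G^r,N)$-local and does not depend on $f$.

The discarded part of $1_Bf_{r,B}$ has squared norm at most $M^{1/2}\beta_B(f_{r,B})$. So (5.14) and (5.15) give
$$f=\sum_{r=1}^Dy_r+e,\qquad y_r\in\operatorname{ran}\Upsilon_r,\quad\|y_r\|\lesssim1,\quad\|e\|\lesssim M^{-1/4}.\tag{5.16}$$

Conversely, let $y=\sum_B1_Bu_B$ with $u_B\in U_B$ and $r<D$. Expand $1_B$ by (5.12). Replace each $1_{\Omega_{Q'}}u_B$ by $\psi_{Q'}g'$, where $g'$ attains the minimum in $\beta_{Q'}(u_B)$. By (5.10) and the overlap bound, the resulting $\tilde y\in W_k$ satisfies
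$$\|y-\tilde y\|^2+\omega M^{-2k}\lambda J_k^2(\tilde y)\lesssim\sum_B\beta_B(u_B)\le M^{-1/2}\|y\|^2 .$$
For $r=D$ the same holds with $\tilde y=u_B$. Since $\lambda_{j+1}\le\omega M^{-2k}\lambda$, (2.3) yields
$$\|(I-\mathcal E_{j+1})\Upsilon_r\|\lesssim M^{-1/4}.\tag{5.17}$$

*Step 6: orthogonalization.* Put $\vartheta=M^{-1/(8D)}$ and $P^0=0$. Let $\Pi^r$ be the spectral projection of $(I-P^{r-1})\Upsilon_r(I-P^{r-1})$ for the eigenvalues above $\vartheta^2$, and let $P^r=P^{r-1}+\Pi^r$.

Then $\Pi^r$ is $(\mathcal G^r,N)$-local and $\|(I-P^r)\Upsilon_r\|\le\vartheta$. By (5.16), $P_j=P^D$ satisfies $\|(I-P_j)\mathcal E_j\|\lesssim\vartheta$.

A unit vector in $\operatorname{ran}\Pi^r$ equals $y-P^{r-1}y$ for some $y\in\operatorname{ran}\Upsilon_r$ with $\|y\|\le1/\vartheta$. Induction on $r$ and (5.17) give
$$\|(I-\mathcal E_{j+1})P_j\|\lesssim\vartheta^{-D}M^{-1/4}\le\vartheta .$$
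□

## 6 Proof of the main results

**Proof of Theorem 3.1.** First let $\mu$ have finite support. Take $M=\sigma^{\kappa'}$ with a large integer $\kappa'=\kappa'(k,d)$. Split $(\lambda_j)$ into $c(k,d,\gamma)$ subsequences that satisfy the hypothesis of Theorem 4.2. It suffices to treat one of them.

By (5.1), $\mathcal E_j\le P_j+\eta I$ and $P_j\le\mathcal E_{j+1}+\eta I$, where $\eta\le c\sigma^cM^{-1/(8D)}$. Thus $(P_j)$ is of type $(D,N,N,2\eta)$. Since $q\le\sigma+1$, Theorem 4.1 applies when $\kappa'$ is large enough. Inequality (5.2) transfers its bound to $(\mathcal E_j)$, and (2.3) transfers it to $(\mathcal S_{\lambda_j})$.

For general $\mu$ and continuous $m$, take finitely supported measures $\mu_i$ on $\operatorname{supp}\mu$ that converge weakly to $\mu$. The unit ball of $\mathbb H$ is bounded and equicontinuous on $\operatorname{supp}\mu$. So $\int f^2d\mu_i$ and $\int mf\,d\mu_i$ converge uniformly on this ball. The minimizers therefore converge in $\mathbb H$, and by (2.2) uniformly on $\operatorname{supp}\mu$. The inequality passes to the limit, and then to all $m$ by density. □

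**Lemma 6.1** *For every $m\in\mathcal L_2(\mu)$ we have $\mathcal S_\lambda m\to m$ $\mu$-almost everywhere as $\lambda\to0$ in $\Lambda$.*

**Proof of Lemma 6.1.** By (2.3) we may consider $\mathcal E_\lambda m$ instead, and Theorem 3.1 also holds for these projections. Put $\epsilon_t=2^{-2^t}$ and $m^{(t)}=\mathcal E_{\epsilon_t}m$.

The grid points in $(\epsilon_{t+1},\epsilon_t]$ satisfy the hypothesis of Theorem 3.1 with $\sigma=2^{t+1}$ and exponent $\gamma/2$. For these points, $\mathcal E_\lambda m-m^{(t)}=\mathcal E_\lambda(m^{(t+1)}-m^{(t)})$. Hence
$$\sum_t\Big\|\max_{\lambda\in\Lambda\cap(\epsilon_{t+1},\epsilon_t]}|\mathcal E_\lambda m-m^{(t)}|\Big\|^2\le c\|m\|^2 .$$
It remains to show that $m^{(t)}\to m$ almost everywhere.

Shift the dyadic grid by a uniform vector in $[0,1]^d$. Let $\mathbb E_t$ be conditional expectation under $\mu$ on its cubes of side $\ell=\epsilon_t^2$. For each shift, $\mathbb E_tm\to m$ almost everywhere by martingale convergence. With $g=m-m^{(t+t_0)}$,
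$$\mathbb E_tm-m^{(t)}=(\mathbb E_t-I)m^{(t)}+\mathbb E_t(m^{(t+t_0)}-m^{(t)})+\mathbb E_tg .$$
Since $W_k$ embeds into $C^{1/2}$, the first term has squared norm at most $c_\mu\ell\epsilon_t^{-1}\|m\|^2$. The squared norms of the second term sum to at most $t_0\|m\|^2$.

For the third term, the cubes with $\mu(Q)<\ell^{d+1}$ have total mass at most $c\ell$. By Borel–Cantelli they may be ignored. For each remaining cube take $0\le\psi\le1_Q$ with $J_k^2(\psi)\le c\ell^{-4k}$ and with $\psi=1$ on $Q$ except within $\ell^2$ of $\partial Q$.

By (2.3), $\langle g,\psi\rangle^2\le c\epsilon_{t+t_0}\ell^{-4k}\|m\|^2$. Summing over the remaining cubes gives
$$\sum_Q\frac{\langle g,1_Q\rangle^2}{\mu(Q)}\le c\,\epsilon_{t+t_0}\ell^{-4k-2d-1}\|m\|^2+2\int_{\text{boundary layers}}g^2d\mu .$$
For large fixed $t_0$, the mean of the right side over the shift is at most $c\ell\|m\|^2$. This is summable in $t$. So for almost every shift, all three terms tend to zero $\mu$-almost everywhere. □

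**Proof of Theorem 3.2.** Constants may now depend on $\gamma$ and on the distribution of $(X,Y)$. Let $n_0=2^s$ be large, and fix $\lambda\in\Lambda$ with $\lambda\ge(\ln n_0)^4/(2n_0)$. We work in $(\mathbb H,\|\cdot\|_\lambda)$.

Let $K_x$ represent evaluation at $x\in\operatorname{supp}\mu$. By (2.2), $\|K_x\|_\lambda^2\le U:=c_\mu/\lambda$, and $U\le cn_0/s^4$. The operator $T=\mathbf E(K_X\otimes K_X)$ has norm $1$ and trace at most $U$.

Put $u=\mathcal S_\lambda m$ and $e_n=m_{n,\lambda}-u$, and let
$$\xi_i=K_{X_i}\otimes K_{X_i}-T,\qquad\zeta_i=(Y_i-u(X_i))K_{X_i}-\mathbf E[(Y-u(X))K_X].$$
The normal equations give
$$\Big(nI+\sum_{i\le n}\xi_i\Big)e_n=\sum_{i\le n}\zeta_i .\tag{6.1}$$
Also $\|\xi_i\|\le U$, $\mathbf E\xi_i^2\le UT$ and $\mathbf E\|\zeta_i\|_\lambda^2\le U\,\mathbf EY^2$.

We use Bernstein's inequality in the form of Tropp (2015, Theorem 7.7.1). If $\xi_i$ are independent, centred and self-adjoint, with $\|\xi_i\|\le U$ and $\sum\mathbf E\xi_i^2\le V$, then for $t\ge\|V\|^{1/2}+U/3$,
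$$\mathbf P\Big[\Big\|\sum\xi_i\Big\|>t\Big]\le8\,\frac{\operatorname{tr}V}{\|V\|}\exp\Big(-\frac{t^2/2}{\|V\|+Ut/3}\Big).$$
It extends to $\mathbb H$ by finite-dimensional compression.

So $\Gamma_{n,\lambda}=\{\|\sum_{i\le n}\xi_i\|\le n/2\}$ fails with probability at most $8Ue^{-n/(10U)}$ for $n_0\le n\le2n_0$. Let $\Gamma_s$ be the intersection of these events over all such $n$ and the $O(s)$ admissible $\lambda$. Almost surely, $\Gamma_s$ occurs for all large $s$.

By (6.1), $\mathbf E1_{\Gamma_{n,\lambda}}\|e_n\|_\lambda^2\le cU/n_0$. For $n_0\le n<n+l\le2n_0$,
$$\Big((n+l)I+\sum_{i\le n+l}\xi_i\Big)(e_{n+l}-e_n)=\sum_{n<i\le n+l}(\zeta_i-\xi_ie_n-e_n).$$
The new observations are independent of $1_{\Gamma_{n,\lambda}}e_n$. Therefore
$$\mathbf E1_{\Gamma_s}\|e_{n+l}-e_n\|_\lambda^2\le\frac c{n_0^2}\Big(lU+(lU+l^2)\frac U{n_0}\Big)\le\frac{clU}{n_0^2}.$$
Each $e_n-e_{n_0}$ is a sum of increments over dyadic intervals, at most one of each length. The Rademacher–Menshov argument, that is, Cauchy–Schwarz over the $s+1$ lengths, gives
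$$\mathbf E1_{\Gamma_s}\int\max_{n_0\le n\le2n_0}|e_n|^2d\mu\le cs^2U/n_0 .$$

The sum of this bound over the admissible $\lambda$ is dominated by a geometric series. It is at most $cs^{-2}$, which is summable in $s$. Hence almost surely, for $\mu$-almost all $x$,
$$\max\{|m_{n,\lambda}(x)-\mathcal S_\lambda m(x)|:\lambda\in\Lambda,\ \lambda\ge(\ln n)^4/n\}\to0 .$$
Lemma 6.1 completes the proof. □

**Proof of Theorem 3.3.** Theorem 3.2 applies to the splines computed from the $Y_i^*$. The difference $v$ between $\hat m_{n,\lambda}$ and this spline solves the normal equations for the responses $\hat Y_i-Y_i^*$. Hence on $\Gamma_{n,\lambda}$,
$$\frac12\|v\|_\lambda^2\le\frac1n\sum_{i=1}^nv(X_i)^2+\lambda J_k^2(v)\le\frac1n\sum_{i=1}^n|\hat Y_i-Y_i^*|^2 .$$
By (2.2) and Lemma B.1, $\sup_{\operatorname{supp}\mu}v^2=O(1/\ln n)$ almost surely, uniformly in $\lambda\in\Lambda_n$. □

## A A deterministic lemma

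We use the notation of the proof of Theorem 4.2.

**Lemma A.1** *Inequality (5.13) holds for every cube $Q$ and every $g\in W_k(3Q)$.*

**Proof of Lemma A.1.** Assume $\|g\|_Q^2+|g|_Q^2=1$. Put $h(Q)=1$, and $h(Q')=a_{Q'}(g)$ for proper descendants $Q'$. Within this subtree, the sum of $h$ over all descendants of a cube $Q''$ is $\lesssim h(Q'')$.

*Step 1: light cubes.* For a proper descendant $Q'$ of $Q''$ put
$$e(Q'',Q')=\sup_{P\in\mathcal P}\frac{a_{Q'}(R_{Q''}P)}{\Psi_{Q''}(P)}+\frac{\operatorname{vol}Q'}{\operatorname{vol}Q''},$$
with $0/0=0$. Bounding the supremum by a trace and using (5.9), we get $\sum_{Q'}e(Q'',Q')\lesssim1$.

Call $Q'$ *light* if $Mh(Q')<e(Q'',Q')h(Q'')$ for some proper ancestor $Q''$ in the subtree. The sum of $h$ over all light cubes and their descendants is $\lesssim M^{-1}$. Since $\beta_{Q'}(g)\le2h(Q')$, these cubes contribute $\lesssim M^{-1}$ to (5.13).

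Let $Q'$ be a record whose path contains no light cube, and put $R=M\tau^{-2k}$. We shall find $v\in\mathcal P$ with
$$\Psi_{Q'}(v)\le M^{-1}h(Q'),\qquad|g_{Q'}-v|_{Q'}^2\le c\,\Theta R\tau^{-1}h(Q').\tag{A.1}$$
Then $g'=g-R_{Q'}v$ satisfies $\|g-g'\|_{Q'}^2\le M^{-1}h(Q')$, and by (5.9) also $|g'|_{Q'}^2\le c\,\Theta R\tau^{-1}h(Q')$. The sum of $|g'|^2$ over the children of $Q'$ is at most $cM^{2k}|g'|_{Q'}^2$. By the choice of $\omega$, the cube $Q'$ and its children contribute at most $cM^{-1}h(Q')$ to (5.13). So (A.1) proves the lemma.

*Step 2: norms along the path.* Let $Q=Q_0,\dots,Q_\nu=Q'$ be the path, with sides $\ell_i$ and $h_i=h(Q_i)>0$. Split polynomials into homogeneous parts $P^{(b)}$ about the centre $x$ of $Q'$. Write $P^{\le b}$, $P^{<b}$ and $P^{>b}$ for the corresponding sums of parts. Put
$$\theta_b(i)=\frac{h_i}{\lambda\ell_i^{d-2k+2b}},\qquad\|P\|_i^2=\sum_{b<k}\frac{|\nabla^bP(x)|^2}{\theta_b(i)},\qquad\|P\|_*^2=\sum_{b<k}\frac{|\nabla^bP(x)|^2}{\max_i\theta_b(i)} .$$
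Then $\|P\|_*\le\|P\|_i$, and $\|P\|_i^2$ equals $|P|_{Q_i}^2/h_i$ up to constant factors. The form $w_i=\Psi_{Q_i}/h_i$ satisfies $w_i\le c\|\cdot\|_i^2$.

For any $u$, Poincaré's inequality and the growth of polynomials give
$$|u_{Q_{i+1}}-u_{Q_i}|_{Q_i}^2\le cM^{d+2k}a_{Q_i}(u).$$
Recall that $\nu\le c\sigma$, and that $M/\sigma^2$ exceeds a constant which we may choose large. Telescoping with $u=g$ and using (5.9) gives
$$\|g_{Q'}\|_*^2+w_\nu(g_{Q'})\le\Theta.\tag{A.2}$$

Next take $u=R_{Q_i}P$ and put $\Phi_iP=u_{Q'}$. No cube on the path is light, so $a_{Q_l}(u)\le Mh_lw_i(P)$ for $l\ge i$. Telescoping again gives polynomials $\xi_l$ with
$$\Phi_iP=P+\sum_{l=i}^\nu\xi_l,\qquad\Big(\sum_{l=i}^\nu\|\xi_l\|_l\Big)^2+w_\nu(\Phi_iP)\le\Theta\,w_i(P).\tag{A.3}$$

For $0\le b\le k$ put $\varrho_b(i)=\theta_b(i)/\theta_b(\nu)$ and $r_b=\max_i\varrho_b(i)\ge1$. Using the volume term in $e$, we find
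$$\varrho_{b+1}(i)=M^{-2(\nu-i)}\varrho_b(i),\qquad\varrho_b(i)\le M^{1+2(k-b)(\nu-i)} .$$
So $r_b$ is nonincreasing, $r_k\le M$, and $\varrho_{b+1}(i)\le M^{1/k}\varrho_b(i)^{1-1/k}$. In particular,
$$\varrho_b(i)\le\varrho\ \text{ and }\ \varrho\ge R\quad\Longrightarrow\quad\varrho_{b+1}(i)\le\tau^2\varrho.\tag{A.4}$$

If $r_0<R$, then (A.2) gives (A.1) with $v=0$. Otherwise let $a<k$ be the largest index with $r_a\ge R$. Then $r_{a+1}\le\min\{R,\tau^2r_a\}$. For $b\le a$, let $i_b$ maximize $\theta_b$.

*Step 3: the use of the record property.* Let $b\le b'\le a$ and $i=i_{b'}$. We claim that
$$\dim\mathcal Z\le z_b(Q')\quad\text{for every subspace }\mathcal Z\subset\mathcal P_b\text{ on which }w_i\le(4\Theta)^{-1}\|\cdot\|_i^2.\tag{A.5}$$

For $b''\le b'$ we have $\theta_{b''}(l)=\theta_{b'}(l)\ell_l^{2(b'-b'')}$. Hence $\theta_{b''}(l)\le\theta_{b''}(i)$ whenever $l\ge i$.

Take $P\in\mathcal Z$ with $\|P\|_i=1$, and let $\tilde P=(\Phi_iP)^{\le b}$. By (A.3), $\|\tilde P-P\|_i\le1/2$. Therefore
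$$\|\tilde P\|_\nu^2\ge\varrho_b(i)/4\ge R/4 .$$
By (A.3) and (A.4), $\|(\Phi_iP)^{>b}\|_\nu^2\le\tau^2\varrho_b(i)$. It follows that
$$w_\nu(\tilde P)\le1+c\tau^2\varrho_b(i)\le c\tau^2\|\tilde P\|_\nu^2 .$$
Thus the linear map $P\mapsto\tilde P$ is injective on $\mathcal Z$, and $\Psi_{Q'}\le\tau|\cdot|_{Q'}^2$ on its image. The min-max principle gives (A.5).

In particular $z_b(Q_i)\le z_b(Q')$ for all $b\le b'$. Since $Q'$ is a record, the vector $z(Q')$ is lexicographically at most $z(Q_i)$. Together these facts force
$$z_b(Q_{i_{b'}})=z_b(Q')=:z_b\qquad(b\le b'\le a).\tag{A.6}$$

*Step 4: a space on which $w_\nu$ is small.* Put $z_{-1}=0$ and $\mathcal P_{-1}=\{0\}$. Fix $b\le a$ and $i=i_b$.

Let $\mathcal N$ be spanned by the eigenvectors of $w_i$ on $(\mathcal P_{b-1},\|\cdot\|_i)$ with eigenvalue at most $(4\Theta)^{-1}$. By (A.5), $\dim\mathcal N\le z_{b-1}$. By (A.6), there is then a space $\mathcal Z_b\subset\mathcal P_b$ of dimension $z_b-z_{b-1}$, orthogonal to $\mathcal N$, on which $w_i\le c\tau\|\cdot\|_i^2$. For $P\in\mathcal Z_b$,
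$$(4\Theta)^{-1}\|P^{<b}\|_i^2\le w_i(P^{<b})\le c\tau\|P\|_i^2+c\|P^{(b)}\|_i^2 .$$
Hence $\|P\|_i\le\Theta\|P^{(b)}\|_i=\Theta\|P^{(b)}\|_*$.

Let $y=\sum_{b\le a}P_b$ with $P_b\in\mathcal Z_b$. Working downward from degree $a$, we obtain
$$\sum_{b\le a}\|P_b\|_{i_b}\le(1+\Theta)^k\|y\|_* .$$
So these $y$ form a space $\mathcal Y\subset\mathcal P_a$ of dimension $z_a$. By (A.3) and the choice of $\tau$, the linear map $v(y)=\sum_b\Phi_{i_b}P_b$ satisfies
$$\|v(y)-y\|_*^2+w_\nu(v(y))\le\Theta^{-3}\|y\|_*^2.\tag{A.7}$$

*Step 5: splitting the polynomial.* By the definition of $z_a$, there is a subspace $\mathcal U\subset\mathcal P_a$ of codimension $z_a$ on which $\tau\|\cdot\|_\nu^2\le cw_\nu$. Consider any representation
$$P=v(y)+u+t,\qquad y\in\mathcal Y,\quad u\in\mathcal U,\quad t=t^{>a}.$$
Put $E=\|P\|_*^2+w_\nu(P)+\|y\|_*^2$. Since $t=(P-v(y))^{>a}$, (A.7) gives $\|t\|_\nu^2\le r_{a+1}\|t\|_*^2\le cr_{a+1}E$. Consequently
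$$\|u\|_\nu^2\le c\tau^{-1}w_\nu(u)\le c\tau^{-1}r_{a+1}E,\qquad\|u\|_*^2\le\|u\|_\nu^2/r_a\le c\tau E .$$
Insert the last bound and (A.7) into $y=P^{\le a}-u-(v(y)-y)^{\le a}$. After absorbing the small multiples of $\|y\|_*^2$, we find
$$E\le c\big(\|P\|_*^2+w_\nu(P)\big).$$

For $P=0$ this forces $y=u=t=0$. By counting dimensions, every $P\in\mathcal P$ has such a representation.

Take $P=g_{Q'}$. Then $E\le c\Theta$ by (A.2). Hence $w_\nu(v(y))\le c\Theta^{-2}\le M^{-1}$ and $\|P-v(y)\|_\nu^2\le c\,\Theta R\tau^{-1}$. This is (A.1). □

## B The error of the transformed responses

**Lemma B.1** *Under (C1)–(C3), $\sum_{i=1}^n|\hat Y_i-Y_i^*|^2=O((\ln n)^3)$ almost surely.*

**Proof of Lemma B.1.** Let $r(t)=\#\{i\le n:Z_i\ge t\}$, and let $N(t)$ count the censored observations up to time $t$. Almost surely no censored observation is tied with another observation. So $G_n(t)=\prod_{s\le t}(1-\Delta N(s)/r(s))$.

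Put $H=-\ln G$. For each integer $j\in[\ln n,n]$, the process
$$U_j(t)=\int_0^t1_{\{r\ge j\}}\,r^{-1}(dN-r\,dH),\qquad t\le L,$$
is a martingale. Its jumps are at most $b=1/j$, and its predictable variation is at most $v=H(L)/j$.

Such a martingale satisfies $\mathbf P[\sup|U_j|\ge y]\le2\exp(-y^2/(2by+2v))$; see van de Geer (1995, Lemma 2.1). Take $y=c\sqrt{(\ln n)/j}$ with $c$ large, sum over $j$, and apply Borel–Cantelli. When $r(t)\ge2$, we also have $|\ln G_n(t)+\int_0^tr^{-1}dN|\le2/r(t)$. Hence almost surely, for all large $n$,
$$\Big|\frac1{G_n(t)}-\frac1{G(t)}\Big|\le c\sqrt{\frac{\ln n}{r(t)}}\qquad\text{whenever }r(t)\ge\ln n .$$
The observations with $r(Z_i)\ge\ln n$ therefore contribute at most $c\ln n\sum_{l\le n}l^{-1}$ to the sum.

At most $\ln n$ observations remain. The remaining nonzero factors of $G_n$ have product at least $\prod_{2\le l\le\ln n}(1-1/l)\ge1/\ln n$. A zero factor can occur only at a censored largest observation, and it does not affect any $\hat Y_i$. So each remaining observation contributes $O((\ln n)^2)$. □
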